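# Random games under coupled chance constraints with dependent Gaussian and normal mixture rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ player games with concave payoffs in which each chance constraint requires the risk factors and the linear losses of all the players to lie in a closed convex set. No independence is assumed. For Gaussian factors, we prove that the probability function of a player who controls $K$ rows is concave in that player's strategy above the level $\Phi\big((m+\sqrt{m^2+4(K+2)})/2\big)$, where $m$ is the Mahalanobis norm of the mean of that player's coefficients. This level does not depend on the number of players, the number of factors or the convex set. For one centered row it equals $\Phi(\sqrt3)\approx0.958$. A Nash equilibrium then exists under a Slater condition. For a shared constraint, it exists when zero exposure is strictly feasible and the withdrawal of any player strictly reduces the risk, although the jointly feasible set may be nonconvex. For $K\ge2$, the number $K+2$ cannot be replaced by any number below $K+1$. Under regularity conditions on the mixing density, we also obtain levels independent of the size of the game for two classes of normal mean-variance mixtures: symmetric generalized hyperbolic distributions with finite mean, and mixtures of given total skewness whose mixing density decays at least like $\exp(-cw^{3/2})$. The exponent $3/2$ is sharp. In particular, no such level exists in the skewed generalized hyperbolic case.

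*Keywords:* Chance-constrained game, Nash equilibrium, Eventual convexity, Ehrhard inequality, Normal mean-variance mixture

*MSC:* 90C15, 90C25, 91A10, 60E15

## 1. Introduction

The classical existence theorems for equilibria of constrained games require convex feasible sets (Debreu, 1952; Rosen, 1965). In a chance-constrained game (CCG), these sets are superlevel sets of probability functions. When the strategies multiply the random variables, convexity can in general be expected only at high confidence levels. Henrion and Strugarek (2008) proved it for independent Gaussian rows. Nguyen, Lisser and Singh (2024) proved it for independent normal mean-variance mixture rows with bounded mixing variables. They deduced that a Nash equilibrium exists and applied this to firms competing in a financial market. In both papers the threshold is at least $\Phi(\sqrt3)\approx0.958$, where $\Phi$ is the standard normal distribution function.

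Firms in one market, however, are hit by the same shocks, and the solvency of each depends on the losses of the others. The resulting constraints have many dependent rows and are coupled across the players. Known convexity results for dependent rows are mainly of two kinds. Some prescribe the dependence, through proportional covariance blocks (Prékopa, 1974) or a copula (Nguyen et al., 2022; Zhang and Lisser, 2025). Others allow general dependence and use a spherical-radial decomposition (van Ackooij and Malick, 2019; Laguel et al., 2021), but their thresholds deteriorate with the dimension. For linear rows driven by $N$ centered Gaussian factors, this second method needs the level $\Phi(\sqrt{N+1})$, which exceeds $1-10^{-23}$ when $N=100$. For origin-symmetric constraints and one centered Gaussian row, convexity at all levels follows from the theory of shadow systems (Cordero-Erausquin et al., 2015). Solvency constraints do not have this symmetry. Recent work on skewed generalized hyperbolic (GH) distributions includes Zhang and Lisser (2025, 2026).

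In this paper, we show that the Gaussian threshold is governed only by the rows which the player controls. The other players' rows and any convex background risk together cost one additional dimension, whatever their number and their correlations (Theorem 1). In particular, the level $\Phi(\sqrt3)$ from the independent theory remains valid under arbitrary dependence for a player with one centered row. We extend this to normal mean-variance mixtures under conditions on the mixing density, and we derive two equilibrium theorems under constraint qualifications (Theorems 2 and 3).

We then construct games without equilibrium. For two or more rows, they show that the Gaussian threshold is optimal up to one row (Theorem 4). For skewed mixtures, they identify the tail exponent below which no threshold can be independent of the size of the game (Theorem 5).

Theorem 1 combines two classical tools. One is the Gaussian symmetrization of Ehrhard (1983), which we apply to the noise that a given deviation does not multiply. The other is the radial argument of Henrion and Strugarek (2008) and van Ackooij and Malick (2019), which we center at a point where the deviation has no effect.

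Section 2 defines the model. Section 3 proves concavity and the existence of equilibria. Section 4 contains the counterexamples, Section 5 treats a financial market with contagion, and Section 6 concludes.

## 2. The Game Model and Basic Concepts

### 2.1. Game Model

Each player $i\in H=\{1,\dots,n\}$ chooses $x^i$ in a nonempty convex compact set $S^i\subset\mathbb R^{d_i}$. We write $S=\prod_iS^i$, $S^{-i}=\prod_{j\ne i}S^j$ and $x=(x^i,x^{-i})$. Let $\xi$ be a random vector of $N$ risk factors. Player $i$ has a $K_i\times d_i$ random matrix $V^i$ whose entries are linear forms in $\xi$. The vector of all losses is
$$L(x)=(V^1x^1,\dots,V^nx^n).$$
Let $C^i\subset\mathbb R^N\times\mathbb R^{K_1+\dots+K_n}$ be a closed convex set with $0$ in its interior. The chance constraint of player $i$ is
$$F_i(x):=\mathbb P\big((\xi,L(x))\in C^i\big)\ge\alpha_i. \tag{1}$$
This includes the linear joint constraint $\mathbb P(V^ix^i\le D^i)\ge\alpha_i$ with $D^i>0$, and its shared version $\mathbb P(V^jx^j\le D^j,\ j\in H)\ge\alpha$. If $C^i$ is the whole space, we call player $i$ unconstrained.

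The feasible set of player $i$ is
$$S^i_{\alpha_i}(x^{-i})=\{u\in S^i: F_i(u,x^{-i})\ge\alpha_i\},$$
and the expected payoff is $p_i(x)$. A profile $x$ is a Nash equilibrium if, for every $i$, the strategy $x^i$ belongs to $S^i_{\alpha_i}(x^{-i})$ and maximizes $p_i(\cdot,x^{-i})$ on this set.

**Assumption 1.** Each $p_i$ is continuous on $S$ and concave in $x^i$.

### 2.2. Basic Concepts

**Definition 1.** We write $\xi\sim\mathrm{NMVM}(\mu,\gamma,\Sigma,W)$ if
$$\xi\overset{d}{=}\mu+\gamma W+\sqrt W\,\Sigma^{1/2}Z,$$
where $\Sigma$ is positive definite, $Z$ is standard Gaussian and $W>0$ is independent of $Z$. The Gaussian case is $W=1$, $\gamma=0$. In the GH case, $W$ has a density proportional to $w^{\lambda-1}e^{-(\chi/w+\psi w)/2}$.

Throughout, $\xi$ has such a distribution, $\sigma=\sqrt W$, and $|\cdot|$ is the Euclidean norm.

**Definition 2.** The total skewness and the standardized location of player $i$ are
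$$\kappa=\sqrt{\gamma^\top\Sigma^{-1}\gamma},\qquad m_i=\sup_a\frac{a^\top\mu}{\sqrt{a^\top\Sigma a}}.$$
The supremum runs over the $a\neq0$ such that $a^\top\xi$ is a linear combination of entries of $V^i$. We set $m_i=0$ if $V^i=0$.

We use the Ehrhard–Borell inequality for convex sets (Ehrhard, 1983; Borell, 2008; see also Shenfeld and van Handel, 2018). Let $\zeta$ be a standard Gaussian vector, and let $A_0,A_1,A$ be closed convex sets of positive probability. If $a_0,a_1>0$, $a_0+a_1\ge1$ and $a_0A_0+a_1A_1\subset A$, then
$$\Phi^{-1}(\mathbb P(\zeta\in A))\ge a_0\Phi^{-1}(\mathbb P(\zeta\in A_0))+a_1\Phi^{-1}(\mathbb P(\zeta\in A_1)). \tag{2}$$

## 3. Existence of Nash Equilibrium

We first specify the distributions and the thresholds.

**Assumption 2.** One of the following holds.

**(G)** The vector $\xi$ is Gaussian.

**(M)** The density $g$ of $\sigma$ is positive and $C^1$ on an interval $(\sigma_l,\sigma_u)$, $0\le\sigma_l<\sigma_u\le\infty$, and vanishes elsewhere. The function $\ell=g'/g$ satisfies $\liminf_{s\downarrow\sigma_l}s^3\ell(s)>-\infty$ and one of these conditions:

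- (a) $\sigma_u=\infty$, $\kappa=0$ and $\limsup_{s\to\infty}s\,\ell(s)<-2$;
- (b) $\sigma_u=\infty$ and $\limsup_{s\to\infty}\ell(s)/s^2<0$;
- (c) $\sigma_u<\infty$ and $\ell(s)\to-\infty$ as $s\uparrow\sigma_u$.

In the GH case,
$$s\,\ell(s)=2\lambda-1+\chi s^{-2}-\psi s^2. \tag{3}$$
Hence (a) covers all symmetric GH distributions with finite mean, such as Student distributions with more than one degree of freedom. Conditions (b) and (c) allow any skewness. Condition (b) holds if $W$ has a density proportional to $\exp(-w^p)$ with $p\ge3/2$. Condition (c) holds for beta distributions of $W$ on a bounded interval with both shape parameters larger than one. It excludes the uniform distribution.

Let $k_i=K_i$ if $\kappa=0$, and $k_i=K_i+1$ otherwise. Under (M), given $s_0\in(\sigma_l,\sigma_u)$, define for $\rho\ge0$ and $s\in(\sigma_l,\sigma_u)$
$$\Lambda_i(\rho,s)=2+\kappa m_i+\frac{(k_i+1)s_0}{s}+\Big(\kappa+\frac{m_i}{s^2}\Big)\rho-\frac{s_0\rho^2}{s^3}+(s-s_0)\big(\ell(s)-\kappa^2s\big).$$

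**Lemma 1.** *Under (M), there exist $\sigma_l<s_0<\bar s<\sigma_u$ and $\bar\rho>m_i$, depending only on $K_i,m_i,\kappa$ and $g$, such that $\Lambda_i(\rho,s)\le0$ whenever $\rho\ge\bar\rho$ or $s\ge\bar s$.*

*Proof.* Maximizing over $\rho$ gives
$$\Lambda_i(\rho,s)\le2+\kappa m_i+\frac{(k_i+1)s_0}{s}+\frac{(\kappa s^2+m_i)^2}{4s_0s}+(s-s_0)\big(\ell(s)-\kappa^2s\big).$$
In cases (a) and (c), the right-hand side is negative near $\sigma_u$ for any $s_0$. In case (b), there is $c>0$ with $\ell(s)\le-cs^2$ for large $s$. The right-hand side is then at most $(\kappa^2/(4s_0)-c+o(1))s^3$, and we choose $s_0>\kappa^2/(4c)$. This gives $\bar s$ in all cases.

On $(\sigma_l,\bar s]$, the function $s^3(s-s_0)\ell(s)$ is bounded above. There we have $s^3\Lambda_i(\rho,s)\le-s_0\rho^2+c_1\rho+c_2$ for some constants $c_1,c_2$, which gives $\bar\rho$. ∎

Let $R(m,k)=(m+\sqrt{m^2+4k})/2$ be the positive root of $R(R-m)=k$. Define
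$$\alpha_i^*=\begin{cases}\Phi\big(R(m_i,K_i+2)\big)&\text{under (G)},\\[2mm] 1-\mathbb E\big[\mathbf 1_{\{\sigma\ge\bar s\}}\,\Phi(-\bar\rho/\sigma-\kappa\sigma)\big]&\text{under (M)}.\end{cases} \tag{4}$$
In both cases $\alpha_i^*<1$. It is determined by $K_i$, $m_i$, $\kappa$ and the distribution of $W$.

**Assumption 3.** For every $i\in H$, $\alpha_i\in(\alpha_i^*,1)$.

The next lemma replaces any number of Gaussian coordinates by a single one. For a fixed scale $s$, it is Ehrhard's symmetrization. We need it jointly in the scale.

**Lemma 2.** *Let $C\subset\mathbb R^p\times\mathbb R^q$ be closed and convex. Let $\zeta$ and $\zeta_0$ be standard Gaussian in $\mathbb R^q$ and $\mathbb R$. Then*
$$\widehat C=\big\{(y,v,s)\in\mathbb R^p\times\mathbb R\times(0,\infty):\ \Phi(v/s)\le\mathbb P((y,s\zeta)\in C)\big\}$$
*is a convex Borel set. If $(y,v,s)\in\widehat C$ and $0<s'\le s$, then $(y,v,s')\in\widehat C$. Moreover, for all $y$ and $s>0$,*
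$$\mathbb P((y,s\zeta)\in C)=\mathbb P((y,s\zeta_0,s)\in\widehat C). \tag{5}$$

*Proof.* Measurability follows from Fubini's theorem. Identity (5) holds because $\Phi(\zeta_0)$ is uniform on $(0,1)$.

Let $C_y=\{z:(y,z)\in C\}$. Take $(y_j,v_j,s_j)\in\widehat C$ and weights $\lambda_j>0$, $j=0,1$, with sum one. Put $y=\sum\lambda_jy_j$ and $v=\sum\lambda_jv_j$, and let $0<s\le\sum\lambda_js_j$. The numbers $a_j=\lambda_js_j/s$ have sum at least one. By convexity of $C$,
$$a_0\,(C_{y_0}/s_0)+a_1\,(C_{y_1}/s_1)\subset C_y/s.$$
Inequality (2) gives
$$\Phi^{-1}(\mathbb P(s\zeta\in C_y))\ge a_0v_0/s_0+a_1v_1/s_1=v/s,$$
that is, $(y,v,s)\in\widehat C$. This proves convexity. Taking the two points equal proves the monotonicity in $s$. ∎

**Lemma 3.** *Fix $i$, $x^{-i}$ and $u_0,u_1\in\mathbb R^{d_i}$. There exist vectors $\bar\gamma,y_0\in\mathbb R^{k_i+1}$ with $|\bar\gamma|=\kappa$ and $|y_0|\le m_i$, a linear map $A$, and a convex set $\Gamma\subset\mathbb R^{k_i+1}\times(0,\infty)\times\mathbb R^{K_i}$, such that for all $t$*
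$$F_i\big((1-t)u_0+tu_1,x^{-i}\big)=\mathbb P\big((Y,\sigma,tA(Y-y_0))\in\Gamma\big). \tag{6}$$
*Here $Y=\bar\gamma\sigma^2+\sigma G$, with $G$ standard Gaussian in $\mathbb R^{k_i+1}$ and independent of $\sigma$. A point of $\Gamma$ remains in $\Gamma$ when its middle coordinate is decreased within $(0,\infty)$.*

*Proof.* A linear change of the factors makes $\Sigma$ the identity and preserves $\kappa$ and $m_i$. By appending unconstrained coordinates with zero location and skewness, we may assume $N>k_i$.

Write $V^i(u_1-u_0)=M\xi$, where $M$ is a deterministic $K_i\times N$ matrix. Let $\bar\mu$ be the orthogonal projection of $\mu$ on the row space of $M$. Then $M\mu=M\bar\mu$ and $|\bar\mu|\le m_i$. Choose a subspace $E$ of dimension $k_i$ containing $\gamma$ and the rows of $M$. Then
$$\xi=\mu+\eta+\sigma\zeta,\qquad \eta=\gamma\sigma^2+\sigma Z_E,\qquad M\xi=M(\eta+\bar\mu),$$
where $Z_E$ and $\zeta$ are the projections of $Z$ on $E$ and $E^\perp$. In particular, $M\xi$ does not involve $\zeta$.

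The loss vector at parameter $t$ is $L(u_0,x^{-i})$, which is linear in $\xi$, with $tM\xi$ added to block $i$. The event in (1) can therefore be written as
$$\big(\eta,\ tM(\eta+\bar\mu),\ \sigma\zeta\big)\in C,$$
where $C$ is the preimage of $C^i$ under an affine map that does not depend on $t$.

Condition on $(\eta,\sigma)$ and apply (5), with $\zeta_0$ independent of $(\eta,\sigma)$. The probability of the event becomes
$$\mathbb P\big((\eta,\ tM(\eta+\bar\mu),\ \sigma\zeta_0,\ \sigma)\in\widehat C\big).$$
This is (6) with $Y=(\eta,\sigma\zeta_0)$, $\bar\gamma=(\gamma,0)$, $y_0=(-\bar\mu,0)$ and $A(\eta,v)=M\eta$. The set $\Gamma$ is $\widehat C$ with its coordinates reordered. ∎

The following lemma is the radial argument with an arbitrary pole.

**Lemma 4.** *Let $X$ have density $f$ on $\mathbb R^d$. Let $\Gamma\subset\mathbb R^d\times\mathbb R^K$ be convex, let $A$ be linear, and put*
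$$\Gamma_t=\{z:(z,tA(z-z_0))\in\Gamma\}.$$
*Let $B\subset\Gamma_0\cap\Gamma_1$ be a bounded open convex set containing $z_0$. For a unit vector $\theta$, let $r_\theta=\sup\{r:z_0+r\theta\in B\}$. Suppose that $r\mapsto r^{d+1}f(z_0+r\theta)$ is nonincreasing on $(r_\theta,\infty)$ for every $\theta$. Then $t\mapsto\mathbb P(X\in\Gamma_t)$ is concave on $[0,1]$.*

*Proof.* The convex set $\Gamma-(z_0,0)$ contains the origin. Let $j(\theta,t)$ be its gauge at $(\theta,tA\theta)$. This is a convex function of $t$. It is at most $1/r_\theta$ at $t=0$ and $t=1$, hence on $[0,1]$.

The point $z_0+r\theta$ belongs to $\Gamma_t$ if $rj(\theta,t)<1$, and does not if $rj(\theta,t)>1$. Polar coordinates and the substitution $b=1/r$ give
$$\mathbb P(X\notin\Gamma_t)=\int_{|\theta|=1}\Theta_\theta(j(\theta,t))\,d\theta,\qquad \Theta_\theta(a)=\int_0^ab^{-d-1}f(z_0+\theta/b)\,db. \tag{7}$$
The last integrand is nonnegative and nondecreasing on $(0,1/r_\theta)$. Thus $\Theta_\theta$ is nondecreasing and convex on $[0,1/r_\theta]$, and $\Theta_\theta(j(\theta,\cdot))$ is convex on $[0,1]$. Integrating over $\theta$ completes the proof. ∎

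These lemmas yield the main result.

**Theorem 1.** *Let Assumption 2 hold, let $i\in H$ and let $\alpha>\alpha_i^*$. For every $x^{-i}$, the set $\{u\in\mathbb R^{d_i}:F_i(u,x^{-i})\ge\alpha\}$ is convex, and $F_i(\cdot,x^{-i})$ is concave on it. This holds for every closed convex set $C^i$, whether or not it contains $0$.*

*Proof.* Let $u_0,u_1$ belong to this set. It suffices to show that (6) is concave on $[0,1]$.

*Case (G).* Here $\sigma=1$ and $Y$ is standard Gaussian in dimension $d=K_i+1$. We apply Lemma 4 to $X=Y$, the section of $\Gamma$ at $s=1$, and $z_0=y_0$. Let $B$ be the open ball centered at $0$ with radius $R=R(m_i,K_i+2)$. It contains $y_0$ because $R>m_i$.

A convex set which misses a point $y$ lies in a closed half-space with $y$ on its boundary. Its probability is then at most $\Phi(|y|)$. Since $\Gamma_0$ and $\Gamma_1$ have probability larger than $\Phi(R)$, both contain $B$. At $y=y_0+r\theta$ with $|y|\ge R$, we have
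$$r\frac{\partial}{\partial r}\log\big(r^{K_i+2}f(y_0+r\theta)\big)=K_i+2-y^\top(y-y_0)\le K_i+2-|y|(|y|-m_i)\le0.$$
Hence Lemma 4 applies.

*Case (M).* We take $X=(Y,\sigma)$, $d=k_i+2$, $z_0=(y_0,s_0)$, the linear map $(y,s)\mapsto Ay$, and
$$B=\{(y,s):|y|<\bar\rho,\ 0<s<\bar s\}.$$

Suppose that $(y^*,s^*)\in B\setminus\Gamma_t$ for $t=0$ or $t=1$. By the monotonicity in Lemma 3, $(y^*,s)\notin\Gamma_t$ for all $s\ge\bar s$. For such $s$, the convex section $\{y:(y,s)\in\Gamma_t\}$ misses $y^*$. The half-space argument gives
$$\mathbb P(X\notin\Gamma_t\mid\sigma=s)\ge\Phi\big(-|y^*-\bar\gamma s^2|/s\big)\ge\Phi(-\bar\rho/s-\kappa s).$$
Thus $\mathbb P(X\in\Gamma_t)\le\alpha_i^*$, a contradiction. Therefore $B\subset\Gamma_0\cap\Gamma_1$.

For $s\in(\sigma_l,\sigma_u)$, the density of $X$ satisfies
$$\log f(y,s)=\text{const}+\log g(s)-(k_i+1)\log s-\frac{|y|^2}{2s^2}+\bar\gamma^\top y-\frac{\kappa^2s^2}{2}.$$
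At $(y,s)=z_0+r\theta$, the quantity $r\,\partial_r\log(r^{k_i+3}f)$ therefore equals
$$2+\frac{(k_i+1)s_0}{s}-\frac{s_0|y|^2}{s^3}+\frac{y^\top y_0}{s^2}+\bar\gamma^\top(y-y_0)+(s-s_0)\big(\ell(s)-\kappa^2s\big).$$
This is at most $\Lambda_i(|y|,s)$, which is nonpositive outside $B$ by Lemma 1. If the ray leaves the strip $\sigma_l<s<\sigma_u$, then $f$ vanishes on the rest of the ray. Hence Lemma 4 applies again. ∎

**Remark 1.** The threshold under (M) is computable. Consider centered Student factors with four degrees of freedom, $K_i=1$ and $s_0=1/2$. Then
$$s^3\Lambda_i(\rho,s)=-3s^3+\tfrac72s^2+4s-2-\tfrac12\rho^2,$$
and we may take $\bar s=7/4$ and $\bar\rho=7/3$. This gives $1-\alpha_i^*\ge\mathbb P(\sigma\ge7/4)\,\Phi(-4/3)>0.012$. The level $0.99$ is thus sufficient for every $N$ and $n$.

**Lemma 5.** *Each $F_i$ is continuous.*

*Proof.* Since $0$ is interior to $C^i$, the gauge $q$ of $C^i$ is finite and continuous, and $F_i(x)=\mathbb P(q(\xi,L(x))\le1)$. For fixed $x$, the quantity $q(\xi,L(x))$ is positively homogeneous in $\xi$, so it equals one only on a Lebesgue null set. As $\xi$ has a density, dominated convergence gives the claim. ∎

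We now turn to equilibria, starting with player-specific constraints.

**Theorem 2.** *Let Assumptions 1–3 hold, together with the Slater condition*
$$\max_{u\in S^i}F_i(u,x^{-i})>\alpha_i\qquad\text{for all }i\in H,\ x^{-i}\in S^{-i}. \tag{8}$$
*Then the game has a Nash equilibrium.*

*Proof.* By Theorem 1 and Lemma 5, the correspondence $S^i_{\alpha_i}(\cdot)$ has a closed graph and nonempty convex compact values.

Let $u\in S^i_{\alpha_i}(x^{-i})$, and let $\hat u$ attain the maximum in (8). By concavity, $F_i((1-t)u+t\hat u,x^{-i})>\alpha_i$ for $t\in(0,1]$. Each of these points stays feasible under small changes of $x^{-i}$, so the correspondence is lower hemicontinuous.

By Berge's theorem and Assumption 1, the best response correspondences are upper hemicontinuous with nonempty convex compact values. Kakutani's theorem gives an equilibrium. ∎

For a shared constraint, (8) is unnatural, because the other players alone can violate the constraint. Rosen's theorem does not apply either, since the jointly feasible set can be nonconvex (Corollary 1 below). We use star-shapedness instead. See Jordan and Kamgarpour (2025) for a related topological approach to playerwise concave constraints.

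**Theorem 3.** *Let Assumptions 1–3 hold, with $F_i=F$, $\alpha_i=\alpha$ and $0\in S^i$ for all $i$. Suppose that $F(0)>\alpha$ and*
$$F(0,x^{-i})>F(x)\qquad\text{for all }i\in H\text{ and }x\in S\text{ with }x^i\neq0. \tag{9}$$
*Then the game has a Nash equilibrium. More precisely, fix weights $r_i>0$ and a level $\beta\in(\max_i\alpha_i^*,\alpha)$. There exist an equilibrium $x$ and $\lambda\ge0$, with $\lambda(F(x)-\alpha)=0$, such that each $x^i$ maximizes $p_i(\cdot,x^{-i})+\lambda r_iF(\cdot,x^{-i})$ on $S^i_\beta(x^{-i})$.*

*Proof.* Let $\mathcal F=\{x\in S:F(x)\ge\beta\}$. If $x\in\mathcal F$ and $x^i\ne0$, then (9) and Theorem 1 give
$$F(tx^i,x^{-i})>F(x),\qquad 0\le t<1. \tag{10}$$
Applying this to one player after another gives $F(tx)>\beta$ for $x\in\mathcal F$ and $0\le t<1$. The function $\tau(x)=\max\{t\in[0,1]:F(tx)\ge\beta\}$ is therefore lower semicontinuous on $S$. It is upper semicontinuous because $F$ is continuous. Thus $\pi(x)=\tau(x)x$ is a continuous retraction of $S$ onto $\mathcal F$.

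On $\mathcal F$, the correspondence $x\mapsto S^i_\beta(x^{-i})$ has a closed graph and convex values which contain $0$. By (10), every nonzero point of a value is a limit of points where $F(\cdot,x^{-i})>\beta$. Hence the correspondence is continuous.

For $x\in\mathcal F$ and $\lambda\ge0$, let $T_i^\lambda(x)\in\mathcal F$ be obtained by replacing $x^i$ with the unique maximizer of
$$p_i(u,x^{-i})+\lambda r_iF(u,x^{-i})-|u-x^i|^2,\qquad u\in S^i_\beta(x^{-i}).$$
By Berge's theorem, this map is continuous in $(x,\lambda)$.

The compact set $\{x\in S:F(x)\le\alpha\}$ does not contain $0$. By (9), there is $\delta>0$ such that $\max_ir_i(F(0,x^{-i})-F(x))\ge\delta$ on it. Fix $\bar\lambda>2\max_i\|p_i\|_\infty/\delta$. By Brouwer's theorem, the map
$$(x,\lambda)\mapsto\Big(T_n^\lambda\circ\dots\circ T_1^\lambda\circ\pi(x),\ \operatorname{proj}_{[0,\bar\lambda]}\big(\lambda+\alpha-F(x)\big)\Big)$$
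has a fixed point $(x,\lambda)$ in $S\times[0,\bar\lambda]$.

Then $x\in\mathcal F$, so $\pi(x)=x$. Each block is updated exactly once, so $T_i^\lambda(x)=x$ for all $i$. By concavity, $x^i$ also maximizes the objective without its quadratic term. Comparing with $u=0$ gives
$$\lambda r_i\big(F(0,x^{-i})-F(x)\big)\le2\|p_i\|_\infty\qquad\text{for all }i.$$
If $F(x)<\alpha$, then $\lambda=\bar\lambda$, which contradicts this bound. If $F(x)>\alpha$, then $\lambda=0$. Thus $F(x)\ge\alpha$ and $\lambda(F(x)-\alpha)=0$. Finally, for $u\in S^i_\alpha(x^{-i})$,
$$p_i(u,x^{-i})\le p_i(x)+\lambda r_i(F(x)-\alpha)=p_i(x).\qquad∎$$

The multipliers $\lambda r_i$ have prescribed ratios, so this is a normalized equilibrium in the sense of Rosen (1965).

**Remark 2.** Let $F(x)=\mathbb P(V^jx^j\le D^j,\ j\in H)$ with all $D^j>0$. Suppose that the entries of $V^1,\dots,V^n$ are linearly independent forms in $\xi$, with any correlations. Then $F(0)=1$ and (9) holds. Indeed, if $x^i\neq0$, there is a nonempty open set of values of $\xi$ on which only player $i$ violates a row.

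## 4. Optimality of the Thresholds

A gap in a feasible set produces a game without equilibrium.

**Lemma 6.** *Let $S^1$ be a segment parametrized affinely by $t\in[-1,1]$. Suppose that the probability in the constraint of player 1 is a function $\varphi(t)$ with $\varphi(0)<\alpha_1<\min\{\varphi(-1),\varphi(1)\}$. Let player 2 be unconstrained and choose $t'\in[-1,1]$, and let $p_1=-p_2=tt'$. Let any other players be unconstrained, with a single strategy and zero payoff. Then Assumption 1 and (8) hold, but there is no Nash equilibrium.*

*Proof.* Every feasible $t$ is nonzero, so the best response of player 2 is $t'=-\operatorname{sign}t$. The best response of player 1 to this is $-\operatorname{sign}t$, which differs from $t$. ∎

**Theorem 4.** *Let $K\ge2$, $m\ge0$ and $\Phi(m)<\alpha<\Phi(R(m,K+1))$. There is a two player game with Gaussian factors, $K_1=K$, $m_1=m$ and $\alpha_1=\alpha$, which satisfies Assumption 1 and (8) and has no Nash equilibrium.*

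*Proof.* Let $\xi$ be Gaussian in $\mathbb R^K$, with mean $-me_1$, identity covariance and density $f$. For $\delta>0$, put
$$q(z)=\frac{\max(z_1,0)+\delta|z|}{b_\delta},$$
where $b_\delta>0$ is chosen so that $\mathbb P(q(\xi)\le1)=\alpha$. As $\delta\to0$, we have $b_\delta\to\Phi^{-1}(\alpha)-m>0$. We can therefore fix $\delta$ such that $r_*=1/q(e_1)$ satisfies $r_*(r_*+m)<K+1$.

Define $\Theta_\theta$ as in (7), with $d=K$ and $z_0=0$. We have
$$r\,\partial_r\log\big(r^{K+1}f(r\theta)\big)=K+1-r(r+m\theta_1).$$
Hence $\Theta_\theta''(a)<0$ for $(\theta,a)$ near $(e_1,q(e_1))$.

Choose a nonzero smooth function $\omega$ on the unit sphere which is odd in $\theta_2$ and supported in a small neighborhood of $e_1$. Put $h(z)=\varepsilon|z|\,\omega(z/|z|)$, $h(0)=0$, and $q_\pm=q\pm h$. The Hessians of $|z|$ and $h$ are homogeneous of degree $-1$ and annihilate $z$, and the first is positive definite on $z^\perp$. For small $\varepsilon>0$, the functions $q_\pm$ are therefore convex, positively homogeneous and positive away from $0$.

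For small $\varepsilon$, the polar formula (7) and the strict concavity of $\Theta_\theta$ give
$$\mathbb P(q_+(\xi)>1)+\mathbb P(q_-(\xi)>1)<2\,\mathbb P(q(\xi)>1).$$
The two terms on the left are equal, by reflection of the second coordinate. Thus, for some $c<1$ close to one,
$$\mathbb P(q(\xi)\le c)<\alpha<\mathbb P(q_\pm(\xi)\le c).$$

Let $S^1=[-1,1]$, let $V^1=\xi$ as a $K\times1$ matrix, and require $(\xi,V^1t)$ to lie in the closed convex set
$$C=\Big\{(z,y):\ q_+\Big(\frac{z+y}2\Big)+q_-\Big(\frac{z-y}2\Big)\le c\Big\}.$$
By homogeneity, $\mathbb P((\xi,t\xi)\in C)=\mathbb P(q(\xi)+th(\xi)\le c)$ for $|t|\le1$. Lemma 6 applies. ∎

For $K\ge2$, the best threshold valid for all Gaussian games thus lies between $\Phi(R(m,K+1))$ and $\Phi(R(m,K+2))$. The corresponding risks differ by a small factor. Indeed, with $R=R(m,k)$, the Mills ratio bound $\Phi'(R)/\Phi(-R)\le R+1/R$ gives
$$-\frac{\partial}{\partial k}\log\Phi(-R)\le\frac{R^2+1}{R^2+k}.$$
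For $k\ge3$, this is at most $1$, and at most $2/3$ if $m=0$. So the risk $1-\alpha_i^*$ in (4) is optimal within a factor $e$, and within a factor $2$ for centered rows.

**Corollary 1.** *For every $\alpha\in(1/2,1)$, there is a shared constraint as in Remark 2, with centered Gaussian factors and one row per player, for which $\{x:F(x)\ge\alpha\}$ is not convex.*

*Proof.* Use the construction of Theorem 4 with $m=0$ and $K$ large. The set $C$ is a countable intersection of half-spaces $\{a_j^\top z+b_j^\top y\le1\}$. The strict inequalities at $t=0,\pm1$ persist if we keep only the first $n$ half-spaces, for $n$ large.

Give player $j$ the row $(\xi+\varepsilon'\xi^j)^\top x^j\le1$, where the $\xi^j$ are additional independent standard Gaussian vectors. For small $\varepsilon'>0$, the two profiles $(a_j+b_j)_j$ and $(a_j-b_j)_j$ are feasible, and their midpoint is not. ∎

We next show that the tail exponent in Assumption 2(b) cannot be lowered.

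**Theorem 5.** *Let $\kappa>0$. Let the density $g$ of $\sigma$ be positive and $C^1$ on $(0,\infty)$, and suppose that*
$$|s\,\ell(s)|\le c_0(s^{-2}+s^a)\qquad\text{for all }s>0, \tag{11}$$
*where $c_0>0$ and $2\le a<3$. For every $\beta<1$, there is a game with this mixing density, total skewness $\kappa$, $\mu=0$, one row per player and $\alpha_1\in(\beta,1)$, which satisfies Assumption 1 and (8) and has no Nash equilibrium. The constraint of player 1 is a linear joint chance constraint.*

*Proof.* Let $Z',Z_0,\dots,Z_J$ be independent standard normal variables, independent of $\sigma$. Put $T=\kappa\sigma^2+\sigma Z'$ and $\xi=(T,\sigma Z_0,\dots,\sigma Z_J)$. Fix $b\in(a,3)$. For a large parameter $\varrho$, set
$$y=\varrho^b,\qquad d=\frac{\kappa\varrho^2}{6},\qquad c=\frac{d+y}{\varrho}.$$
Player 1 holds the portfolio $(1,t)$ in the first two factors. The constraint of this player consists of the rows
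$$T+t\sigma Z_0\le y,\qquad -T+\frac{c\,\sigma Z_j}{\sqrt{2\log J}}\le d,\quad j=1,\dots,J.$$
The last $J$ rows belong to players with a single strategy. As $J\to\infty$, $\max_jZ_j/\sqrt{2\log J}\to1$ in probability. The probability that all rows hold therefore tends to the even function
$$\varphi(t)=\mathbb P(T+t\sigma Z_0\le y,\ c\sigma\le d+T).$$
Since $2<b<3$, the numbers $y$, $c$ and $d/c$ tend to infinity with $\varrho$. Hence $\varphi(0)\to1$.

It suffices to show that, for large $\varrho$, we have $\varphi(t_0)>\varphi(0)$ for some $t_0>0$. We can then take $\alpha_1$ strictly between these values, take $J$ large, and apply Lemma 6 to the segment $|t|\le t_0$.

*Step 1: expansion at $t=0$.* The density of $(T,\sigma)$ is
$$f(\tau,s)=g(s)\,s^{-1}\,\Phi'(\tau/s-\kappa s).$$
By (11), $g(s)=O(e^{c_0/(2s^2)})$ as $s\to0$. Take $\varrho$ so large that $y-1>\sqrt{c_0}$. Then $f$ and $\partial_\tau f$ vanish faster than any power of $s$ as $s\to0$, uniformly for $|\tau-y|\le1$. Define
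$$I(\tau,u)=\int_0^{\max(d+\tau,0)/c}f(\tau,s)\,\Phi(-u/s)\,ds,\qquad Q(\tau)=\int_0^{\max(d+\tau,0)/c}s^2f(\tau,s)\,ds.$$
For $t>0$, splitting according to the sign of $T-y$ gives
$$\varphi(t)-\varphi(0)=t\int_0^\infty\big[I(y+tu,u)-I(y-tu,u)\big]\,du.$$

Let $s_1=(d+y+1)/c$. The range $tu>1$ corresponds to events on which $|T-y|>1$, $c\sigma\le d+T$ and $t\sigma|Z_0|\ge|T-y|$. These imply $|Z_0|\ge1/(ts_1)$, so this range contributes $o(t^2)$. For $|\tau-y|\le1$, the derivative $\partial_\tau I(\tau,u)$ is bounded in absolute value by a constant times $\Phi(-u/s_1)$. Dominated convergence and the identity $\int_0^\infty u\,\Phi(-u/s)\,du=s^2/4$ now yield
$$\varphi(t)-\varphi(0)=\tfrac12Q'(y)\,t^2+o(t^2).$$

*Step 2: $Q'(y)>0$.* Put $P(s)=s^2f(y,s)$. Then
$$Q'(y)=\frac{P(\varrho)}c+\int_0^\varrho\Big(\kappa-\frac y{s^2}\Big)P(s)\,ds.$$
Integrating the derivative of $sP(s)$ gives
$$\varrho P(\varrho)=\int_0^\varrho\Big(2+s\ell(s)+\frac{y^2}{s^2}-\kappa^2s^2\Big)P(s)\,ds.$$
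Since $d+y=c\varrho$, these two identities combine to
$$(d+y)\,Q'(y)=\int_0^\varrho\Big(\kappa(d+y)+2+s\ell(s)-\kappa^2s^2-\frac{dy}{s^2}\Big)P(s)\,ds. \tag{12}$$

For $\varrho\ge1$ and $0<s\le\varrho$, (11) gives
$$s\,\partial_s\log\frac{P(s)}{s^2}\ge\frac{y^2-c_0}{\varrho^2}-1-(c_0+\kappa^2)\varrho^a.$$
This is positive for large $\varrho$, because $2b-2>a$. So $P(s)/s^2$ and $s^2$ are both increasing on $(0,\varrho)$. Chebyshev's integral inequality then gives
$$\int_0^\varrho \frac{P(s)}{s^2}\,ds\le\frac3{\varrho^2}\int_0^\varrho P(s)\,ds.$$
Insert this bound and (11) into (12), and use $3d/\varrho^2=\kappa/2$. We obtain
$$(d+y)\,Q'(y)\ge\Big(\frac\kappa2\varrho^b-(c_0+\kappa^2)\varrho^a-\frac{3c_0}{\varrho^2}\Big)\int_0^\varrho P(s)\,ds,$$
which is positive for large $\varrho$. ∎

By (3), Theorem 5 applies to every GH mixing distribution. Thus, when $\mathbb E\sigma<\infty$, a GH model has a threshold independent of the size of the game if and only if $\kappa=0$. Likewise, suppose that $\kappa>0$ and that $W$ has a density proportional to $\exp(-w^p)$, $p>0$. Theorems 2 and 5 show that such a threshold exists if and only if $p\ge3/2$.

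## 5. Competition of firms in a financial market with contagion

We extend the market game of Nguyen, Lisser and Singh (2024) to interconnected firms, each holding one portfolio. Let $\xi$ be the vector of unit losses of $N$ assets. Firm $i$ has capital $D_i$ and chooses a portfolio $x^i\in S^i\subset\mathbb R^N$. It also carries a fixed position, such as written options, whose loss $G_i(\xi)$ is a finite convex function with $G_i(0)<D_i$.

A fraction $\pi_{ji}\ge0$ of the shortfall of firm $j$ is borne by firm $i$, where $\sum_i\pi_{ji}<1$ for every $j$. The shortfalls solve
$$e_i=\max\Big\{0,\ \xi^\top x^i+G_i(\xi)-D_i+\sum_j\pi_{ji}e_j\Big\},\qquad i\in H. \tag{13}$$
This is a version of the clearing model of Eisenberg and Noe (2001) in which shortfalls are not capped. Firm $i$ must satisfy $\mathbb P(e_i=0)\ge\alpha_i$. With quadratic transaction costs as in Lampariello et al. (2021), its payoff is
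$$p_i(x)=-\mathbb E[\xi]^\top x^i-\Big(\sum_jx^j\Big)^{\!\top}\Omega^i\Big(\sum_jx^j\Big),$$
where $\Omega^i$ is positive semidefinite. Assumption 1 holds.

The right-hand side of (13) is a contraction in the $\ell_1$ norm. Its iterates from $0$ are convex functions of $(\xi,L)$, and so is their limit. Hence $C^i=\{e_i=0\}$ is closed and convex, and it contains a neighborhood of $0$. The solvency constraint therefore has the form (1) with $K_i=1$, although it involves every chain of defaults leading to firm $i$.

Suppose that $\xi$ is Gaussian. Then $m_i$ equals the maximal Sharpe ratio $m=\sqrt{\mu^\top\Sigma^{-1}\mu}$ over the risk horizon. For $\alpha_i>1/2$, Assumption 3 reads $m<z-3/z$, where $z=\Phi^{-1}(\alpha_i)$. This gives the following sufficient bounds.

| $\alpha_i$ | 0.975 | 0.99 | 0.995 | 0.999 |
|---|---|---|---|---|
| $m$ at most | 0.42 | 1.03 | 1.41 | 2.11 |

Within these bounds, every firm's best response problem is a convex program, for any number of firms and assets and any such network. Suppose in addition that each firm can satisfy its requirement strictly, whatever the others choose. Then Theorem 2 gives a Nash equilibrium. By Remark 1, the same conclusions hold at level $0.99$ for centered Student losses with four degrees of freedom.

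## 6. Conclusion

For Gaussian factors, the confidence level needed for a player's feasible set to be convex is controlled by the number and the standardized mean of that player's own rows. Dependence, convex background risk and the size of the game cost one dimension in total. Under the stated constraint qualifications, this gives Nash equilibria for coupled and shared chance constraints. A threshold independent of the size of the game also exists for the mixtures in Assumption 2, and does not exist for skewed GH distributions. We have not determined the exact Gaussian threshold. For $K\ge2$ it lies between $\Phi(R(m,K+1))$ and $\Phi(R(m,K+2))$, and for $K=1$ we have proved only the upper bound.

## References

- C. Borell. Inequalities of the Brunn–Minkowski type for Gaussian measures. *Probability Theory and Related Fields*, 140:195–205, 2008.
- D. Cordero-Erausquin, M. Fradelizi, G. Paouris, and P. Pivovarov. Volume of the polar of random sets and shadow systems. *Mathematische Annalen*, 362:1305–1325, 2015.
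- G. Debreu. A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences*, 38:886–893, 1952.
- A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301, 1983.
- L. Eisenberg and T. H. Noe. Systemic risk in financial systems. *Management Science*, 47(2):236–249, 2001.
- R. Henrion and C. Strugarek. Convexity of chance constraints with independent random variables. *Computational Optimization and Applications*, 41(2):263–276, 2008.
- P. Jordan and M. Kamgarpour. Nash equilibria in games with playerwise concave coupling constraints: existence and computation. Preprint, 2025.
- Y. Laguel, W. van Ackooij, J. Malick, and G. Ramalho. On the convexity of level-sets of probability functions. arXiv:2102.04052, 2021.
- L. Lampariello, C. Neumann, J. M. Ricci, S. Sagratella, and O. Stein. Equilibrium selection for multi-portfolio optimization. *European Journal of Operational Research*, 295(1):363–373, 2021.
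- H. N. Nguyen, A. Lisser, and V. V. Singh. Random games under elliptically distributed dependent joint chance constraints. *Journal of Optimization Theory and Applications*, 195(1):249–264, 2022.
- H. N. Nguyen, A. Lisser, and V. V. Singh. Random games under normal mean-variance mixture distributed independent linear joint chance constraints. *Statistics & Probability Letters*, 208:110036, 2024.
- A. Prékopa. Programming under probabilistic constraints with a random technology matrix. *Mathematische Operationsforschung und Statistik*, 5:109–116, 1974.
- J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33(3):520–534, 1965.
- Y. Shenfeld and R. van Handel. The equality cases of the Ehrhard–Borell inequality. *Advances in Mathematics*, 331:339–386, 2018.
- W. van Ackooij and J. Malick. Eventual convexity of probability constraints with elliptical distributions. *Mathematical Programming*, 175:1–27, 2019.
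- H. Zhang and A. Lisser. Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables. arXiv:2503.24153, 2025.
- H. Zhang and A. Lisser. Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables. arXiv:2609.15403, 2026.
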